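# The Price of Self-Doubt in Classification with Optional Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal accepts or rejects agents based on tests that they may retake at a cost, abandon at any time, and report selectively. Zhang, Cheng, and Conitzer (2021) showed that two such tests separate a good type from a bad type perfectly, provided that agents know their own types. They left open what happens when agents are unsure and learn from their outcomes. We determine the optimal number of tests in that case, for any finite set of types with finite Kullback–Leibler divergences.

If any positive fraction of agents is unsure, then error $\varepsilon$ takes $\Theta(1/\beta(\varepsilon))$ tests in expectation, where $\beta(\varepsilon)$ is the power of a *single* outcome at significance level $\varepsilon$. For finitely many outcomes this is $\Theta(1/\varepsilon)$, exponentially more than the $O(\log(1/\varepsilon))$ that suffices with mandatory tests. Under regularity conditions that cover generic finite and Gaussian instances, we also find the exact leading constant when all agents are unsure. It does not depend on how confident they are. The lower bounds hold for all randomized policies and all prices, and simple quota policies match them.

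## 1 Introduction

Many evaluations let the candidate decide how much evidence to produce. A student may sit an exam again, a researcher may write another paper, and a firm may run another trial. The *principal* who evaluates such an *agent* sees only the outcomes that the agent submits.

Zhang, Cheng, and Conitzer (2021), henceforth ZCC, found that this freedom can help the principal. If tests are priced correctly, good agents take them and bad agents stay away. Two optional tests then achieve perfect accuracy, however similar the two distributions are.

This argument extracts knowledge that agents already have. But students also take exams to find out how good they are, and firms run trials because they do not know whether their drugs work. ZCC name such uncertainty as a direction for future research. It removes the main simplification in their analysis, since an agent who starts testing may now become discouraged and leave. We ask:

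> *How many optional tests does accurate classification take when agents are unsure of their types, and which policy achieves that number?*

**Our results.** Let $N(\varepsilon)$ be the least expected number of tests needed for error at most $\varepsilon$, over all policies and all costs per test. Theorem 1 shows that
$$N(\varepsilon)=\Theta\big(1/\beta(\varepsilon)\big),$$
where $\beta(\varepsilon)$ is the Neyman–Pearson power of one outcome at level $\varepsilon$, for the hardest pair of a good and a bad type. So no way of combining weak evidence improves, by more than a constant factor, on the waiting time for one outcome that is significant by itself. In every instance of our model, optional tests are asymptotically less efficient than mandatory ones.

Theorem 2 determines $N(\varepsilon)$ up to a factor $1+o(1)$. For one good type $G$, one bad type $B$, and finitely many outcomes, it says that generically
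$$N(\varepsilon)\sim\frac{\pi_G\,\pi_B}{\big(\max_o G(o)/B(o)-1\big)\,\mathrm{KL}(B\|G)}\cdot\frac1\varepsilon ,$$
where $\pi_G,\pi_B$ are the population shares. For example, suppose that half of the agents pass an exam with probability $0.6$ and half with probability $0.5$. If they know which half they belong to, two tests give error zero. If each has some doubt, however slight, then $N(\varepsilon)\approx 61/\varepsilon$ for small $\varepsilon$.

Two forces produce the rate. Because agents can leave, tests must be cheap, or too many good agents give up after early bad luck. Because agents can hide outcomes, cheap tests force a demanding policy, or bad agents simply try until they pass.

The constant is harder. The principal could tolerate a few false acceptances in order to keep discouraged agents testing. We prove that this has no first-order benefit, because a policy based on selectively reported outcomes cannot aim its rewards at the moment when an agent would leave.

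**Related work.** Our model is that of ZCC, extended to several types and to agents with beliefs about their types. Zhang, Cheng, and Conitzer (2019) study selective reporting from a fixed number of samples.

The closest work in economics is that of Felgenhauer and Schulte (2014). Their agent privately acquires imperfect signals, hides unfavorable ones, and persuades by showing sufficiently many favorable ones. Our quota policies build on that idea. Herresthal (2022) and Kannan et al. (2021) compare selective reporting with full reporting, and McCloskey and Michaillat (2022) adjust critical values for repeated attempts. Henry and Ottaviani (2019) and McClellan (2022) study approval when experimentation is public. In McClellan's mechanisms the principal relaxes her standard to keep the agent experimenting, which is the kind of instrument that Section 5.3 shows to be ineffective here.

Principal-agent hypothesis testing (Bates et al. 2022) also uses costs to deter bad agents. Its sequential versions consider an entry fee (Chugg, Ghosh, and Ramdas 2026) or subsidies for an uncertain agent (Artola Velasco, Tsirtsis, and Gomez-Rodriguez 2026). To our knowledge, none of these works determines the optimal tradeoff between error and the number of hidden, optional tests.

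On the technical side, Lemma 4 is a form of classical results on one-sided sequential tests (Lorden 1977; Siegmund 1985), which we prove by an index argument in the style of Gittins (1979). Lemma 5 uses the method of proving anti-concentration by a statistically undetectable perturbation (see Chatterjee 2019).

## 2 Preliminaries

**Agents, types, and beliefs.** A type is a distribution over an outcome space $O$, and we use the same letter for its density. The finite set of types $\mathcal D$ is partitioned into nonempty sets $\mathcal G$ of good types and $\mathcal B$ of bad types. We assume $0<\mathrm{KL}(D\|D')<\infty$ for all distinct types $D,D'$. To cover both settings of ZCC, we assume that either $O$ is finite or all types are atomless. Logarithms are natural.

Each agent draws a *belief* $q$, a distribution over $\mathcal D$, from a fixed population distribution. His type is then drawn from $q$, and he observes only $q$. The population share of type $D$ is $\pi_D=\mathbb E[q_D]$. A belief is *unsure* if $q_D>0$ for all $D$. Throughout, we assume that unsure beliefs have positive probability.

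**The principal and the policy.** The principal announces a cost $c\in(0,1]$ and a *policy* $f$. This is a measurable map from finite multisets of outcomes to acceptance probabilities. Since an agent submits the best part of what he has, we take $f$ to be *monotone*: $f(S)\le f(S')$ whenever $S\subseteq S'$. The policies of ZCC are those with values in $\{0,1\}$.

**How agents respond.** Each test costs $c$ and yields an independent draw from the agent's type. Let $S_t$ be the multiset of his first $t$ outcomes. He chooses a stopping time $\tau$ that maximizes $\mathbb E[f(S_\tau)-c\tau]$ under his belief, and leaves when indifferent. Such a rule exists and remains optimal after each history (Chow, Robbins, and Siegmund 1971).

We write $\Pr_D$ and $\mathbb E_D$ when outcomes are drawn from $D$, and $+$ for the union of multisets.

**The principal's goals.** For an agent with belief $q$, the probabilities of a false positive and a false negative are
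$$\mathrm{FP}(q)=\sum_{B\in\mathcal B}q_B\,\mathbb E_B[f(S_\tau)],\qquad \mathrm{FN}(q)=\sum_{G\in\mathcal G}q_G\,\mathbb E_G[1-f(S_\tau)].$$
Let $\mathrm{err}(q)$ be their sum, and let $\mathrm{err}$ be its population average.

**Definition 1 (Test Complexity).** $N(\varepsilon)$ is the infimum of $\mathbb E[\tau]$ over all policy-cost pairs $(f,c)$ with $\mathrm{err}\le\varepsilon$.

All asymptotics hold the types and the population fixed. Our theorems are unchanged if only the tests taken by good agents are counted.

**Definition 2 (Power of One Outcome).** For types $D,D'$, let
$$\beta_{DD'}(x)=\max\{\mathbb E_D[\varphi(o)] \mid \varphi:O\to[0,1],\ \mathbb E_{D'}[\varphi(o)]\le x\}.$$
Let $\beta_G=\min_{B\in\mathcal B}\beta_{GB}$ and $\beta=\min_{G\in\mathcal G}\beta_G$. The *surplus* of a good type $G$ is
$$s_G=1-\lim_{x\to0}x/\beta_G(x).$$

The power functions are concave and nondecreasing, vanish at $0$, and are at least $x$ on $[0,1]$. Hence $1-s_G\le x/\beta_G(x)\le1$ for $x\in(0,1]$. Also $s_G>0$, because $\beta_{GB}(x)/x$ tends to $\operatorname{ess\,sup}G/B>1$. For finite $O$ and small $x$, we have $\beta_{GB}(x)=x\max_oG(o)/B(o)$.

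## 3 Agents' Optimal Strategy: Learning and Leaving

We begin with three facts about best responses that hold under every policy. All proofs are in the appendix.

The value of holding $S$, for an agent who knows that his type is $D$, is
$$v_D(S)=\sup_\sigma\mathbb E_D[f(S+S_\sigma)-c\sigma],$$
where $\sigma$ ranges over bounded (equivalently, integrable) stopping times. The function $v_D$ is monotone, lies between $f$ and $1$, and satisfies
$$v_D(S)=\max\{f(S),\ \mathbb E_{o\sim D}[v_D(S+o)]-c\}.\tag{1}$$

By monotonicity and (1), the increase in $v_D$ caused by one outcome is itself a statistical test of $D$ at level $c$. This limits how fast any other type can make progress.

**Lemma 1.** *For all types $D,D'$, multisets $S$, and stopping times $\sigma$ with $\mathbb E_D[\sigma]<\infty$,*
$$\mathbb E_D[v_{D'}(S+S_\sigma)]\le v_{D'}(S)+\beta_{DD'}(c)\,\mathbb E_D[\sigma].$$
*Moreover, $v_G(S)\le s_G+\max_{B\in\mathcal B}v_B(S)$ for every good type $G$.*

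When tests are cheap, an agent can learn his type at little cost. An accurate policy must therefore offer almost nothing to an agent who knows he is bad.

**Lemma 2.** *There is a constant $C$, depending only on $\mathcal D$, such that for all $f$, all $q$, and all $c\le1/2$,*
$$\sum_{B\in\mathcal B}q_B\big(v_B(\emptyset)+c\,\mathbb E_B[\tau]\big)\le \mathrm{FP}(q)+Cc\log(1/c).$$

Finally, consider an agent whose probability of being good has fallen to about $c/2$. If he leaves, this probability becomes a false negative. If he stays, he must expect acceptance with probability at least $c$, so he is likely enough to become a false positive.

**Lemma 3.** *For every $\delta>0$ there is $a>0$ such that $\mathrm{err}(q)\ge ac$ for all $(f,c)$ and all $q$ with $\min_Dq_D\ge\delta$.*

## 4 The Optimal Rate

### 4.1 Accurate Classification Requires Many Tests

Lemma 3 forces the cost to be low. Lemmas 1 and 2 then force good agents to take many tests.

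**Proposition 1.** *Along any sequence of policy-cost pairs with $\mathrm{err}\to0$, we have $c=O(\mathrm{err})$ and*
$$\mathbb E[\tau]\ge(1-o(1))\sum_{G\in\mathcal G}\frac{\pi_G}{\beta_G(c)}.$$

### 4.2 Quota Policies Suffice

To match this bound, we ask the agent to rule out each bad type by showing slightly more favorable outcomes than that type could afford to collect.

**Definition 3 (Quota Policy).** Fix $\eta\in(0,1)$ and $M\ge1$, and let $c$ be small. For each good $G$ and bad $B$, choose $P_{GB}\subseteq O$ as follows.

- If $O$ is finite, $P_{GB}$ consists of one outcome that maximizes $G(o)/B(o)$.
- If types are atomless, $P_{GB}$ maximizes $G(P)$ subject to $B(P)=Mc$.

The *quota policy* accepts $S$ iff there is a good type $G$ such that, for every bad type $B$, at least $(1+\eta)B(P_{GB})/c$ outcomes of $S$ lie in $P_{GB}$.

This policy is deterministic and does not depend on the distribution of beliefs. In both cases, for small $c$,
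$$B(P_{GB})\ge Mc\qquad\text{and}\qquad \frac{G(P_{GB})}{B(P_{GB})}=\frac{\beta_{GB}(Mc)}{Mc}.\tag{2}$$

Let $Y_t$ denote the agent's posterior odds of being good after $t$ tests.

**Proposition 2.** *For every sufficiently small $\eta$ there are $M$ and $C$ such that, as $c\to0$, the quota policy has the following properties.*

*(a) $\mathrm{FP}(q)=o(c)$ uniformly in $q$.*

*(b) Every rejected agent has $Y_\tau\le Cc$. In particular, $\mathrm{FN}(q)\le Cc$ for all $q$.*

*(c) $\mathbb E[\tau]\le(1+2\eta)\sum_{G}\pi_GM/\beta_G(Mc)+O(\log(1/c))$.*

Together, the two propositions give the rate.

**Theorem 1.** *As $\varepsilon\to0$,*
$$N(\varepsilon)=\Theta\big(1/\beta(\varepsilon)\big).$$
*In particular, $N(\varepsilon)/\log(1/\varepsilon)\to\infty$, and $N(\varepsilon)=\Theta(1/\varepsilon)$ when $O$ is finite.*

For comparison, maximum likelihood has error at most $\varepsilon$ after $t=O(\log(1/\varepsilon))$ mandatory tests.

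The gap needs both of the agent's freedoms. If he must take exactly $t$ tests, the principal can ask for all $t$ outcomes. If he may leave but cannot hide outcomes, she can use the same rule, reject early leavers, and charge $\varepsilon/t$ per test. He then leaves early only when his chance of acceptance is at most $\varepsilon$, so the error is at most $2\varepsilon$.

## 5 The Optimal Constant

### 5.1 Quota Policies Are Asymptotically Optimal

**Definition 4 (Regularity).** The types are *regular* if both of the following hold.

- (R1) For all $D\ne D'$, we have $\beta_{DD'}(2x)/\beta_{DD'}(x)\to2$ as $x\to0$.
- (R2) For each bad $B$, a unique good type $G_B$ minimizes $\mathrm{KL}(B\|G)$, and $\log(G_B(o)/B(o))$ is not supported on a lattice $\lambda\mathbb Z$.

Write $K_B=\mathrm{KL}(B\|G_B)$. Since $\beta_{DD'}(x)/x$ is monotone, (R1) implies that $\beta_{DD'}(Mx)\sim M\beta_{DD'}(x)$ for each fixed $M>0$, and that $\beta_{DD'}(x)=x^{1-o(1)}$.

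Condition (R1) holds for every finite outcome space, and for Gaussian scores with a common variance. In both cases, (R2) fails only on a measure-zero set of parameters.

**Theorem 2.** *Suppose that the types are regular and almost every agent is unsure. Let*
$$A=\sum_{B\in\mathcal B}\frac{\pi_B}{s_{G_B}K_B}.$$
*As $c\to0$, the infimum of the error over all policies at cost $c$ is $(A+o(1))c$. Moreover, as $\varepsilon\to0$,*
$$N(\varepsilon)=(1+o(1))\,A\sum_{G\in\mathcal G}\frac{\pi_G}{\beta_G(\varepsilon)}.$$
*Quota policies attain both bounds when $\eta$ tends to $0$ sufficiently slowly.*

The two statements address the fixed-cost and flexible-cost settings of ZCC, respectively. Beliefs enter only through the shares $\pi$. Greater confidence can delay the onset of the asymptotics, but it does not change the constant.

With two types and finitely many outcomes, Theorem 2 gives the formula in the introduction. With $G=\mathcal N(d,1)$ and $B=\mathcal N(0,1)$ for $d>0$, it gives
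$$N(\varepsilon)\sim\frac{2\pi_G\pi_B}{d^2\,\Phi(\Phi^{-1}(\varepsilon)+d)}=\varepsilon^{-1+o(1)},$$
where $\Phi$ is the standard normal distribution function.

### 5.2 When an Agent Gives Up

Fix a bad type $B$, and write $G=G_B$ and $K=K_B$. After many tests, the main hope left to an agent of type $B$ is that he is of type $G$. Let $\Lambda_t=\prod_{i\le t}G(o_i)/B(o_i)$, and define
$$\xi=\inf\left\{\frac{\mathbb E_B[\sigma]}{\Pr_G[\sigma=\infty]}\ \middle|\ \sigma\ge1\text{ is a stopping time with }\mathbb E_B[\sigma]<\infty\right\}.$$
The numerator counts the tests wasted by a bad agent, and the denominator is the chance that a good agent never gives up.

**Lemma 4.** *Assume (R2).*

*(a) The infimum $\xi\in[1,\infty)$ is attained by $\sigma_-=\min\{t\ge1\mid\Lambda_t<1\}$.*

*(b) Let $\rho_y=\min\{t\mid\Lambda_t<y\}$. Under $\Pr_B$, as $y\to0$, the ratio $\Lambda_{\rho_y}/y$ converges in distribution to an atomless law on $(0,1)$ with mean $1/(K\xi)$.*

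If being good is worth $s_G$ and being bad is worth nothing, the agent should leave once his odds of $G$ against $B$ drop below $c\xi/s_G$. By (b), his expected odds at that time are about $c/(s_GK)$. This is the term for $B$ in the constant $A$.

### 5.3 The Principal Cannot Buy More Time

Suppose the principal could see when an agent is about to leave. She could then keep him for another test by offering an extra acceptance probability of order $c$. That is the order of the total error, so such offers could affect the constant.

However, favorable outcomes postpone the moment of leaving, while they can only bring a monotone reward forward. The two times therefore cannot be aligned.

**Lemma 5.** *Assume (R2), and fix an integer $J\ge1$. Uniformly over monotone measurable functions $\psi$ from multisets to $[0,1]$,*
$$\mathbb E_B\big[\psi(S_{\rho_y+J})-\psi(S_{(\rho_y-J)_+})\big]\to0\qquad\text{as }y\to0.$$

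It follows that a reward which is being paid when the agent would leave has already been paid for many rounds, and this creates too many false positives.

**Proposition 3.** *Suppose that the types are regular. Fix an unsure $q$ and $\delta\in(0,1)$, and let*
$$\rho=\min\{t\mid (q_G/q_B)\Lambda_t<(1-\delta)c\xi/s_G\}.$$
*Along any sequence of policy-cost pairs with $c\to0$ and $\mathrm{FP}(q)=O(c)$, we have $\Pr_B[\tau>\rho]\to0$.*

This is the main step in the proof of Theorem 2.

## 6 Conclusion and Future Research

Optional tests are very efficient at extracting what agents know. With two types, the two-test policy of ZCC can be priced so that an agent with belief $1/2$ is indifferent. Its error is then $\mathbb E[\min(q_G,q_B)]$, the error of the agents' own best guesses. Our results show that optional tests are inefficient at producing new knowledge: driving the error to zero takes $\Theta(1/\beta(\varepsilon))$ tests.

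Our bounds are asymptotic for a fixed instance. It would be useful to describe the transition between these two regimes, uniformly in the beliefs and in the distance between types. Continuous type spaces and privately known costs are also not covered here.

## Ethics Statement

Under the quota policies studied here, almost all errors are good candidates who give up after bad luck, and their number is proportional to the cost of a test. Institutions that rely on self-selection should consider whether this cost weighs more heavily on some groups than on others.

## A Omitted Proofs

Let $L^D_t=\prod_{i\le t}D(o_i)$. When a bad type $B$ with $q_B>0$ is fixed, let
$$X^D_t=\frac{q_DL^D_t}{q_BL^B_t}$$
be the posterior odds of $D$ against $B$. These are nonnegative martingales under $\Pr_B$. After $t$ tests, the agent maximizes the sum over $D$ of $X^D_t$ times his continuation payoff as type $D$. A stopping time used as a continuation strategy is always applied to the fresh outcomes only.

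We use three standard facts about distinct types $D,D'$.

- **(F1)** Let $\alpha=\max_{D\ne D'}\int\sqrt{DD'}<1$. By Markov's inequality, $\Pr_D[L^{D'}_t/L^D_t\ge u]\le\alpha^t/\sqrt u$.
- **(F2)** A nonnegative martingale started at $x$ ever reaches $u$ with probability at most $x/u$ (Ville's inequality).
- **(F3)** Under $\Pr_D$, the process $\log(L^D_t/L^{D'}_t)$ is a random walk with finite positive drift $\mathrm{KL}(D\|D')$. It exceeds a level $a\ge0$ in $O(1+a)$ expected steps, and its expected number of visits to an interval of length one is uniformly bounded.

**Proof of Lemma 1.** For any multiset $S'$, let $\varphi(o)=v_{D'}(S'+o)-v_{D'}(S')$. Monotonicity gives $\varphi\in[0,1]$, and (1) gives $\mathbb E_{D'}[\varphi]\le c$. So $\mathbb E_D[\varphi]\le\beta_{DD'}(c)$. Apply this to $S'=S+S_t$ on the event $\{\sigma>t\}$, and sum over $t$. This proves the first claim.

For the second claim, choose $B$ with $\beta_{GB}(c)=\beta_G(c)$. Let $r=c/\beta_G(c)\in[1-s_G,1]$ and $p=\mathbb E_G[f(S+S_\sigma)]$. Since $f\le v_B$, the first claim gives $c\,\mathbb E_G[\sigma]\ge r(p-v_B(S))$. Therefore
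$$p-c\,\mathbb E_G[\sigma]\le(1-r)p+r\,v_B(S)\le s_G+v_B(S).\qquad\square$$

**Proof of Lemma 2.** For each $D$, take a strategy whose payoff is within $c$ of $v_D(\emptyset)$. It uses at most $2/c$ tests in expectation under $D$. By Markov's inequality, truncating it at $\lceil c^{-2}\rceil$ tests loses at most $2c$ more.

The agent may first take $O(\log(1/c))$ tests and guess his type by maximum likelihood. By (F1), the guess is wrong with probability at most $c^2$. He may then follow the truncated strategy for his guess. The earlier outcomes do no harm because $f$ is monotone, and a wrong guess loses $O(1/c)$. So his optimal utility is at least
$$\sum_Dq_Dv_D(\emptyset)-O(c\log(1/c)).$$
His utility is also at most
$$\sum_Gq_Gv_G(\emptyset)+\mathrm{FP}(q)-c\sum_Bq_B\mathbb E_B[\tau].$$
Comparing the two bounds proves the claim. $\square$

**Proof of Lemma 3.** Fix a bad $B$, and let $y=\delta c/(2|\mathcal D|)$. Let $\rho$ be the first time that $\max_GX^G_t<y$. Then $\rho\ge1$, and $\rho$ is finite almost surely under $\Pr_B$.

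Let $\nu=\min(\tau,\rho)$. Conditionally on the history at time $\nu$, let $Q$ be the probability that the agent is good, and let $e$ be the probability of an eventual error.

- If $\nu=\tau$, then $e\ge\min(Q,1-Q)$.
- If $\nu<\tau$, then $Q\le|\mathcal D|y\le c/2$. The agent chooses to pay at least $c$ more, so his conditional probability of acceptance is at least $c$. Hence $e\ge c-Q\ge c/2$.

It remains to bound $Q$ and $1-Q$ from below. By (F2), with $\Pr_B$-probability at least $3/4$ we have $\sum_DX^D_t\le4/\delta$ for all $t$.

Next, suppose that $\max_GX^G_\rho<y\exp(-w)$. Then some walk $\log X^G_t$ jumps in one step from at least $\log y$ to below $\log y-w$. Split according to the unit interval from which it jumps. By (F3), this event has probability at most
$$C\sum_G\sum_{j\ge0}\Pr_B\big[\log(B(o)/G(o))>j+w\big].$$
The log-likelihood ratios are integrable, so this is at most $1/4$ for a constant $w$.

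Thus, with $\Pr_B$-probability at least $1/2$, both $Q\ge y\exp(-w)\delta/4$ and $1-Q\ge\delta/4$ hold. On that event, $e\ge a'c$ for some $a'>0$ depending only on $\delta$ and $\mathcal D$. So $\mathrm{err}(q)\ge q_B\mathbb E_B[e]\ge\delta a'c/2$. $\square$

**Proof of Proposition 1.** For some $\delta>0$, a positive fraction of agents has $\min_Dq_D\ge\delta$. So all $\pi_D$ are positive, and Lemma 3 gives $c=O(\mathrm{err})$. Averaging Lemma 2 over $q$ gives $v_B(\emptyset)\to0$ for every bad $B$.

Fix $G$, and choose $B$ with $\beta_{GB}(c)=\beta_G(c)$. Whenever $q_G>0$, Lemma 1 gives
$$\mathbb E_G[f(S_\tau)]\le v_B(\emptyset)+\beta_G(c)\,\mathbb E_G[\tau].$$
Multiplying by $q_G$ and averaging over $q$,
$$\pi_G-\mathrm{err}\le\pi_Gv_B(\emptyset)+\beta_G(c)\,\mathbb E[\tau;\ \text{the type is }G].$$
Rearrange and sum over $G$. $\square$

**Proof of Proposition 2.** Take $\eta\le\min_Gs_G/(12|\mathcal G|)$. Choose $M\ge(4|\mathcal B|/\eta)^2$ so large that
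$$|\mathcal G|\sup_{u\ge M}u\exp(-\eta^2u/75)\le\eta/10.\tag{3}$$

*Part (a).* Fix $B$ with $q_B>0$, and write $p_G=B(P_{GB})$. Choose $t_1=O(\log(1/c))$ with $\alpha^{t_1}\le c^2$. Consider two conditions on the first $t_1$ outcomes:

1. For every $G$, fewer than $\eta p_G/(4c)$ of them lie in $P_{GB}$.
2. $\sum_{D\ne B}X^D_{t_1}\le\eta c/20$.

Since $\eta p_G/(4c)\ge2$, the Chernoff bound shows that condition 1 fails with $\Pr_B$-probability at most $|\mathcal G|(4et_1c/\eta)^2=o(c)$. By (F1), $q_B$ times the probability that condition 2 fails is $O(c^{-1/2}\alpha^{t_1})=o(c)$, uniformly in $q$.

Under condition 1, the agent is not accepted by time $t_1$. So it suffices to show that, under both conditions, he leaves at time $t_1$ if he has not left before.

Consider a continuation $\sigma\ge1$, and let $n=(1+\eta/4)/c$. By Markov's inequality,
$$\Pr_B[\sigma>n]\le(1-\eta/5)\,c\,\mathbb E_B[\sigma].$$
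Acceptance requires, for some $G$, at least $(1+3\eta/4)p_G/c$ further outcomes in $P_{GB}$. Suppose he is accepted with $\sigma\le n$. Then for some $G$ and some $t\le\sigma$, the $t$-th fresh outcome lies in $P_{GB}$, and so do at least $(1+\eta/2)p_G/c$ of the next $\lfloor n\rfloor$ outcomes of the infinite sequence. By independence, the Chernoff bound, and (3), this has probability at most
$$\sum_Gp_G\,\mathbb E_B[\sigma]\exp\big(-\eta^2p_G/(75c)\big)\le(\eta/10)\,c\,\mathbb E_B[\sigma].$$

So the continuation pays at most $-\eta c/10$ to type $B$. It pays at most $1$ to each other type. By condition 2, leaving is strictly better.

*Part (c).* Let $r_G=Mc/\beta_G(Mc)$, which tends to $1-s_G$. Let $T_{GB}$ be the time at which type $G$ fills the quota for $(G,B)$, and let $T_G=\max_BT_{GB}$.

The variable $T_{GB}$ is negative binomial with at least $M$ required successes. By (2), $cT_{GB}$ has mean at most $(1+\eta+1/M)r_G$ and standard deviation at most $3r_G/\sqrt M$. Hence
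$$\mathbb E_G\big[(cT_G-(1+\eta)r_G)_+\big]\le4|\mathcal B|r_G/\sqrt M\le\eta r_G.\tag{4}$$
An accepted agent leaves, so $\mathbb E_G[\tau]\le\mathbb E_G[T_G]\le(1+2\eta)r_G/c$. By (a) and Lemma 2, bad agents contribute $O(\log(1/c))$ to $\mathbb E[\tau]$.

*Part (b).* Fix a possibly infinite stopping time $\sigma$ that does not depend on $c$ and is integrable under every bad type. From any state, consider the strategy of testing until time $\sigma$ or acceptance, whichever comes first. By (4), its payoff to a good type $G$ is at least
$$\Pr_G[\sigma=\infty]-\mathbb E_G[\min(c\sigma,(1+\eta)r_G)]-\eta r_G.$$
The expectation tends to $(1+\eta)(1-s_G)\Pr_G[\sigma=\infty]$. So for small $c$, the strategy pays at least
$$s_G\Pr_G[\sigma=\infty]-3\eta\ \text{ to each good }G,\qquad -c\,\mathbb E_B[\sigma]\ \text{ to each bad }B.\tag{5}$$

For $h>1$, let $\sigma_{G,h}$ be the first time that $L^B_t/L^G_t\ge h$ for some bad $B$. By (F2) and (F3), $\Pr_G[\sigma_{G,h}<\infty]\le|\mathcal B|/h$, and $\sigma_{G,h}$ is integrable under every bad type.

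Suppose an agent leaves unaccepted with posterior $(Q_D)_{D\in\mathcal D}$. Let $G$ be his most likely good type, and apply (5) to $\sigma_{G,2|\mathcal B|}$. Since leaving is optimal,
$$0\ge Q_G\big(s_G/2-3\eta|\mathcal G|\big)-C'c\sum_BQ_B\ge Q_Gs_G/4-C'c\sum_BQ_B$$
for a constant $C'$. Hence $Y_\tau\le4C'|\mathcal G|c/s_G$. $\square$

**Proof of Theorem 1.** Concavity gives $\beta(Cx)\le C\beta(x)$ for $C\ge1$. So the lower bound follows from Proposition 1.

Splitting outcomes according to whether $G(o)/B(o)\le x^{-1/2}$ gives
$$\beta_{GB}(x)\le\sqrt x+\Pr_G\big[\log(G(o)/B(o))>\tfrac12\log(1/x)\big]=o\big(1/\log(1/x)\big),\tag{6}$$
because the log-likelihood ratio is integrable.

For the upper bound, apply Proposition 2 with $\eta$ and $M$ fixed, and with $c$ a small constant multiple of $\varepsilon$. The error is at most $\varepsilon$. By (6), $\mathbb E[\tau]=O(1/\beta(c))=O(1/\beta(\varepsilon))$.

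The last assertions follow from (6) and from the linearity of $\beta$ near $0$ for finite $O$. $\square$

**Proof of Lemma 4.** (a) Clearly $\xi\ge1$. If $\mathbb E_B[\sigma]<\infty$, a change of measure gives $\mathbb E_B[\Lambda_\sigma]=\Pr_G[\sigma<\infty]$. In particular, $\Pr_G[\sigma_-=\infty]>0$. With (F3), this gives $\xi<\infty$.

For a starting position $x>0$, define the gain
$$\Gamma_x(\sigma)=\mathbb E_B[x-x\Lambda_\sigma-\sigma]=x\Pr_G[\sigma=\infty]-\mathbb E_B[\sigma].$$
It is nondecreasing in $x$, and nonpositive for $x\le\xi$. It is also additive: continuing from position $x\Lambda_\sigma$ adds the expected gain of the continuation from that position.

Fix $\gamma>0$, and choose $\sigma\ge1$ with $\Gamma_\xi(\sigma)\ge-\gamma$. Start at $\xi$ and run $\sigma$ repeatedly, beginning a new run whenever the previous one ends strictly before $\sigma_-$. There are at most $\sigma_-$ runs, so the total duration is integrable by Wald's identity. Each run starts from a position at least $\xi$, so the total gain is at least $-\gamma\,\mathbb E_B[\sigma_-]$.

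The part of this strategy after time $\sigma_-$ starts below $\xi$, so it has nonpositive gain. Hence $\Gamma_\xi(\sigma_-)\ge-\gamma\,\mathbb E_B[\sigma_-]$. Letting $\gamma\to0$ proves (a).

(b) Let $H=-\log\Lambda_{\sigma_-}$ be the first ladder height of the walk $-\log\Lambda_t$. Wald's identity gives $\mathbb E_B[H]=K\,\mathbb E_B[\sigma_-]$.

For a nonlattice random walk with finite positive drift, the overshoot over a level tending to infinity converges in distribution to the law with density $\Pr[H>u]/\mathbb E[H]$ on $u>0$ (Siegmund 1985, Chapter VIII). The ratio $\Lambda_{\rho_y}/y$ is the exponential of minus this overshoot. Its limit is therefore atomless, with mean
$$\frac{1-\mathbb E_B[e^{-H}]}{\mathbb E_B[H]}=\frac{\Pr_G[\sigma_-=\infty]}{K\,\mathbb E_B[\sigma_-]}=\frac1{K\xi}.\qquad\square$$

**Proof of Lemma 5.** Choose $z>1$ and a set $U$ with $p=B(U)>0$ on which $G/B\ge z$. Fix integers $k$ and $m$. Given an iid sequence from $B$, form a second sequence by inserting $k$ independent draws from $B(\cdot\mid U)$. Place them so that they occupy a uniformly random subset of the first $m+k$ positions. Primes refer to the second sequence.

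The law of the second sequence has density
$$\binom{n_U}{k}\Big/\left(\binom{m+k}{k}p^k\right)$$
with respect to the law of the first, where $n_U$ counts the outcomes in $U$ among the first $m+k$. As $m\to\infty$, this density tends to $1$ in probability. So the total variation distance $\Delta_{m,k}$ between the two laws tends to $0$.

Write $\rho=\rho_y$. Let $E$ be the event that $\rho>m$ and that $\Lambda_t\ge yz^{-k}$ for all $t\le\rho+2J$. For $t\ge m$, we have $S'_{t+k}\supseteq S_t$ and $\Lambda'_{t+k}\ge z^k\Lambda_t$. For $t\le m+k$, we have $\Lambda'_t\ge\min_{u\le m}\Lambda_u$.

So on $E$ we have $\rho'>\rho+2J+k$, and therefore $S'_{\rho'-J}\supseteq S_{\rho+J}$. It follows that
$$\mathbb E_B[\psi(S_{\rho+J})]\le\mathbb E[\psi(S'_{(\rho'-J)_+})]+\Pr_B[E^c]\le\mathbb E_B[\psi(S_{(\rho-J)_+})]+\Delta_{m,k}+\Pr_B[E^c].$$

The last two terms do not depend on $\psi$. As $y\to0$, we have $\Pr_B[\rho\le m]\to0$. The overshoot at $\rho$ is tight by Lemma 4(b), and the next $2J$ increments have a fixed law. So both terms vanish when we let $y\to0$, then $m\to\infty$, and then $k\to\infty$. $\square$

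**Proof of Proposition 3.** Write $\ell=\log(1/c)$ and $W=\{\tau>\rho\}$. The notation $o_P$, $O_P$ and the phrase "with high probability" refer to $\Pr_B$ as $c\to0$.

*Step 1: types other than $B$ and $G$ are negligible.* By the strong law of large numbers, almost surely $\rho/\ell\to1/K$ and
$$X^D_\rho=c^{\,\mathrm{KL}(B\|D)/K+o(1)}\qquad(D\ne B).$$
The limiting exponent is positive. By (R2), it exceeds $1$ for every good $D\ne G$.

Lemma 2 gives $v_{B'}(\emptyset)=O(c\ell)$ for every bad $B'$. Also $\mathbb E_B[\rho]=O(\ell)$ by (F3), and $\beta_{BB'}(c)=c^{1-o(1)}$ by (R1), trivially so when $B'=B$. So Lemma 1 gives, for each fixed integer $R\ge0$,
$$\mathbb E_B[v_{B'}(S_{\rho+R})]\le c^{1-o(1)}\qquad(B'\in\mathcal B).\tag{7}$$
Using (7) for bad types and $v_D\le1$ for good types, we obtain
$$\sum_{D\ne B,G}X^D_\rho\,v_D(S_\rho)=o_P(c).\tag{8}$$

*Step 2: the value accumulated by type $B$ is $O(c)$.* At time $\tau$, the agent could deviate as follows. He takes a bounded strategy that is within $c$ of $v_B(S_\tau)$. He aborts it if, on the fresh outcomes, $L^D_t/L^B_t\ge1/c$ for some $D\ne B$.

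By (F2), this deviation gains at least $v_B(S_\tau)-f(S_\tau)-(|\mathcal D|+1)c$ for type $B$. By (F3) and the monotonicity of $f$, it loses at most $Cc\ell$ for each other type. Since leaving is optimal,
$$v_B(S_\tau)\le f(S_\tau)+(|\mathcal D|+1)c+Cc\ell\sum_{D\ne B}X^D_\tau.$$

Let $t_0=\lfloor\ell/(2K)\rfloor$, and let
$$F=\Big\{\tau\ge t_0,\ \sum_{D\ne B}X^D_{t_0}\le1/\ell\Big\}.$$
The event $F$ is determined by the first $t_0$ outcomes, and $\Pr_B[W\setminus F]\to0$ by the strong law. Optional stopping gives $\mathbb E_B[\sum_{D\ne B}X^D_\tau;F]\le1/\ell$. Since $\mathbb E_B[f(S_\tau)]\le\mathrm{FP}(q)/q_B=O(c)$, there is a constant $C_0$ with
$$\mathbb E_B[v_B(S_\tau);F]\le C_0c.\tag{9}$$

*Step 3: almost none of this value accrues near time $\rho$.* Define
$$v^+(S)=\mathbb E_{o\sim B}[v_B(S+o)],\qquad d(S)=v^+(S)-v_B(S)\in[0,c].$$
We claim that for each fixed $j\ge0$,
$$\mathbb E_B[d(S_{\rho+j});W]=o(c).\tag{10}$$

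Fix $J>j$ and $Z>2$. Apply Lemma 5 to the monotone functions $\min(v_B/(Zc),1)$ and $\min(v^+/(Zc),1)$. On the event $v_B(S_\rho)\le(Z-2)c$, both are at most $1-1/Z$ at time $\rho$. On that event, therefore, $v_B(S_t)$ and $v^+(S_t)$ each vary by $o_P(c)$ over the window $|t-\rho|\le J$.

On $W$ we have $v_B(S_\rho)\le v_B(S_\tau)$. So by (9), the part of $W$ outside this event has probability at most $C_0/(Z-2)+o(1)$. Since $Z$ is arbitrary and $0\le d\le c$,
$$\mathbb E_B\Big[\max_{|t-\rho|\le J}|d(S_t)-d(S_{\rho+j})|;\ W\Big]=o(c).$$

With high probability $\rho-J\ge t_0$. On $W$, the $J$ times $\rho-J,\dots,\rho-1$ then all lie in $[t_0,\tau)$. Hence
$$J\,\mathbb E_B[d(S_{\rho+j});W]-o(c)\le\mathbb E_B\Big[\sum_{t=t_0}^{\tau-1}d(S_t);F\Big]=\mathbb E_B[v_B(S_\tau)-v_B(S_{t_0});F]\le C_0c.$$
As $J$ is arbitrary, (10) follows.

*Step 4: continuing at time $\rho$ is unprofitable.* Let $\gamma=\sum_{t\ge R}\alpha^t$, with $R\ge1$ fixed so large that $(1+\xi)\gamma<\delta/2$. Work on $W$, and let $\sigma=\tau-\rho\ge1$. Write $\mathbb E'_D$ and $\Pr'_D$ for conditioning on the history at $\rho$, with later outcomes drawn from $D$. Put
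$$U_D=\mathbb E'_D[f(S_\tau)-c\sigma],\qquad u=\mathbb E'_B[\min(\sigma,R)]\ge1.$$
Continuing is optimal and $X^B_\rho=1$, so
$$\sum_DX^D_\rho U_D\ge f(S_\rho).\tag{11}$$

For type $B$, the definitions of $v_B$ and $d$ give
$$U_B\le\mathbb E'_B[v_B(S_{\rho+\min(\sigma,R)})]-cu\le v_B(S_\rho)+\sum_{j<R}\mathbb E'_B[d(S_{\rho+j})]-cu.$$
By (1), $v_B(S)=f(S)$ whenever $d(S)<c$. So (10) yields $U_B\le f(S_\rho)-cu+o_P(c)$ on $W$.

For type $G$, let $V=\max_{B'\in\mathcal B}v_{B'}(S_{\rho+R})$. If $\sigma\le R$, then $f(S_\tau)\le V$. Otherwise, the continuation value at time $\rho+R$ is at most $s_G+V$ by Lemma 1. Thus
$$U_G\le s_G\Pr\nolimits'_G[\sigma>R]+\mathbb E'_G[V].$$
By (7), the bounded variable $V$ tends to $0$ in probability under $\Pr_B$. The likelihood ratio of the $R$ fresh outcomes has a fixed integrable law, so $\mathbb E'_G[V]=o_P(1)$.

For the remaining types, use $U_D\le v_D(S_\rho)$ and (8). Substituting these bounds and $X^G_\rho<(1-\delta)c\xi/s_G$ into (11) gives
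$$u\le(1-\delta)\,\xi\Pr\nolimits'_G[\sigma>R]+o_P(1)\qquad\text{on }W.\tag{12}$$

Finally, define $\tilde\sigma$ to equal $\sigma$ if $\sigma\le R$. Otherwise, let $\tilde\sigma$ be the first $t\ge R$ at which the fresh outcomes have $\Lambda_t<1$. By (F1), $\mathbb E'_B[\tilde\sigma]\le u+\gamma$ and $\Pr'_G[\tilde\sigma=\infty]\ge\Pr'_G[\sigma>R]-\gamma$. The definition of $\xi$ then gives
$$\xi\Pr\nolimits'_G[\sigma>R]\le u+(1+\xi)\gamma\le u+\delta/2.$$
Together with (12), this shows that $\delta\le\delta u\le\delta/2+o_P(1)$ on $W$. Hence $\Pr_B[W]\to0$. $\square$

**Proof of Theorem 2.** For an unsure $q$, a change of measure gives
$$\mathrm{FN}(q)=\sum_Bq_B\,\mathbb E_B[Y_\tau(1-f(S_\tau))].\tag{13}$$
Fix $B$ and $\delta\in(0,1)$, and use the notation of Proposition 3. Let $x^*=\xi/s_G$. By the strong law and (R2), almost surely under $\Pr_B$ as $t\to\infty$,
$$\sum_{B'\in\mathcal B\setminus\{B\}}X^{B'}_t\to0,\qquad\sum_{G'\in\mathcal G\setminus\{G\}}X^{G'}_t/X^G_t\to0,\qquad Y_t/X^G_t\to1.\tag{14}$$
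Also $X^G_\rho/c\le x^*$, and Lemma 4(b) gives
$$\mathbb E_B[X^G_\rho]/c\to(1-\delta)/(s_GK).\tag{15}$$

*Lower bound on the error.* Take any sequence of policy-cost pairs with $c\to0$. By Fatou's lemma, to prove $\liminf\mathrm{err}/c\ge A$ it suffices to show, for each unsure $q$, that
$$\liminf\mathrm{err}(q)/c\ge\sum_Bq_B/(s_{G_B}K_B).$$
Pass to a subsequence that attains the lower limit. We may assume the limit is finite, so Proposition 3 applies, and $\tau\le\rho$ with high probability.

We have $X^G_t\ge X^G_\rho$ for all $t\le\rho$. Moreover, each $Y_t$ is positive, while $X^G_\rho\to0$. So (14) gives $\min_{t\le\rho}Y_t\ge(1-o(1))X^G_\rho$ almost surely. Also $f(S_\tau)=o_P(1)$, since $\mathrm{FP}(q)=O(c)$. By (15),
$$\liminf\mathbb E_B[Y_\tau(1-f(S_\tau))]/c\ge(1-\delta)/(s_GK).$$
Insert this into (13) and let $\delta\to0$.

*Upper bound on the error.* Let $\sigma=\min(\sigma_-,\sigma_{G,h})$. Choose $h$ large and $\eta\le\delta$ small enough that Proposition 2 applies and, for every bad $B$ with $G=G_B$,
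$$s_G\Pr_G[\sigma=\infty]-3\eta\ge s_G\Pr_G[\sigma_-=\infty]/(1+\delta/2).$$
Use the quota policy from Proposition 2. Fix an unsure $q$ and a bad $B$.

Under $\Pr_B$, the agent is rejected with high probability, and then $Y_\tau\le Cc$. This forces $\tau\to\infty$ in probability, so the limits in (14) hold in probability at $t=\tau$. In particular, $X^G_\tau=O_P(c)$.

When the agent leaves unaccepted, he declines the strategy in (5) for this $\sigma$. By (14), the terms of (5) for types other than $B$ and $G$, weighted by their odds, total $o_P(c)$. Therefore
$$X^G_\tau\,s_G\Pr_G[\sigma_-=\infty]/(1+\delta/2)\le c\,\mathbb E_B[\sigma_-]+o_P(c).$$
By Lemma 4(a), $X^G_\tau<(1+\delta)x^*c$ with high probability. By Proposition 3, also $\tau\le\rho$ with high probability.

Suppose both hold and $\tau\ne\rho$. Then the first passage of $X^G_t$ below $(1+\delta)x^*c$ lands at or above $(1-\delta)x^*c$. By Lemma 4(b), the probability of this event tends to a limit $\omega_B(\delta)$, which does not depend on $q$ and vanishes as $\delta\to0$. Since $Y_\tau/c\le C$ upon rejection, (15) gives
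$$\limsup\mathbb E_B[Y_\tau(1-f(S_\tau))]/c\le1/(s_GK)+2x^*\omega_B(\delta).$$

The ratio $\mathrm{FN}(q)/c$ is bounded uniformly in $q$, so we may average (13) over $q$ by the reverse Fatou lemma. False positives contribute $o(c)$. Thus $\limsup\mathrm{err}/c\le A_\delta$, where $A_\delta\to A$ as $\delta\to0$. This proves the first statement of the theorem.

*The number of tests.* If $\mathrm{err}\le\varepsilon\to0$, then $c\to0$ by Proposition 1. The lower bound on the error then gives $c\le(1+o(1))\varepsilon/A$. By Proposition 1 and (R1),
$$\mathbb E[\tau]\ge(1-o(1))\,A\sum_G\pi_G/\beta_G(\varepsilon).$$

Conversely, use the quota policy above with $c=\varepsilon/(A_\delta+\delta)$. Its error is at most $\varepsilon$ for small $\varepsilon$. By Proposition 2(c), (R1), and (6),
$$\mathbb E[\tau]\le(1+2\delta+o(1))(A_\delta+\delta)\sum_G\pi_G/\beta_G(\varepsilon).$$
Letting $\delta\to0$ sufficiently slowly completes the proof. $\square$
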